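# A Constant-Factor Algorithm for Non-convex Total Generalized Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex total generalized variation (TGV) is usually minimized by iterated $\ell_1$ reweighting, which guarantees stationarity but gives no bound in terms of the optimal energy. We ask how close to the global minimum an efficient algorithm can get. For image denoising and depth map fusion, we give a randomized algorithm that runs in almost linear time and whose expected energy is within a constant factor of the global minimum. The factor depends only on the exponent of the data term and on the ratio of the two TGV weights. It is the same for every concave potential, image size and regularization strength. For $\ell_p$ potentials, one deterministic coarse-to-fine pass of medians and hard thresholding suffices. Reweighting started from the output inherits the guarantee, whereas reweighting started from the convex solution can miss the minimum by an arbitrarily large factor.

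## 1. Introduction

For a convex variational model, writing down the energy essentially determines the result. For a non-convex model, the result also depends on the solver and its starting point. It is then hard to tell whether a poor reconstruction is the fault of the model or of the optimization.

Ochs, Dosovitskiy, Brox and Pock [17] combined TGV [3] with concave potentials and obtained sharp, piecewise affine images and depth maps. They minimized the energy by iteratively reweighted $\ell_1$ minimization (IRL1), and proved that the energy decreases and that accumulation points are stationary. This leaves open how much energy is lost against a global minimizer, and whether any efficient method can control the loss.

In this paper we show that the loss can be bounded by a constant factor in almost linear time. Let $N$ be the number of pixels.

- For non-convex TGV denoising and depth map fusion, we obtain a constant approximation factor in time $N^{1+o(1)}$. One constant serves all concave potentials, including the $\ell_p$, logarithmic, truncated linear and Potts potentials. Gray values are not quantized.

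- For $\ell_p$ potentials, a deterministic algorithm with $O(N\log N)$ operations achieves the factor $O(1/p)$. Its analysis also expresses the minimal energy, up to constants, through local plane fits to the data.

- We show that IRL1 has no approximation guarantee when started from the convex solution. Started from our output, it yields stationary points within a constant factor of the minimum.

## 2. Related work

Reweighted $\ell_1$ minimization was popularized in sparse recovery [4] and extended to vision problems in [17]. Later, convergence of the whole sequence was proved under the Kurdyka–Łojasiewicz property [18]. Newton-type methods [12] and recent difference-of-convex methods [16] offer alternatives for non-convex total variation. The guarantees of all these methods concern critical points.

Global guarantees come mostly from discrete labeling. Expansion moves [1], local search [10] and rounding of relaxations [14, 15] give constant factors for first-order priors such as the Potts and truncated linear models. The pairwise term of TGV is not a metric on pairs of gray value and slope. If planes are used as labels, it becomes a different metric on each edge. The general bounds that cover such terms, or higher-order cliques [8], involve the ratio of the largest to the smallest non-zero cost. For a continuous potential this ratio diverges as the labels are refined. Fusion of planar proposals [19] works well for second-order priors, but has no approximation factor.

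A separate line of work computes near-minimizers by multiscale methods. Wavelet shrinkage does so for Besov penalties [5]. Cohen, DeVore, Petrushev and Xu [6] proved that Haar thresholding does so for convex total variation, and Calderón–Zygmund decompositions play this role for many pairs of function spaces [13]. The theorem of [6] is the closest precedent for ours. Replacing our regularizer by a Besov penalty would lose a logarithm, because that penalty charges a straight crease once at every scale.

We know of no earlier parameter-uniform constant factor for second-order $\ell_p$ or logarithmic priors. Our algorithm combines several known ideas: median pyramids [7], thresholding against the current reconstruction [11], and expansion moves with planar proposals [1, 19]. Lemma 3 is a discrete second-order analogue of the piecewise Poincaré inequality [9, Theorem 2.3].

## 3. A non-smooth and non-convex second-order problem

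Let $\Omega=\{0,\dots,n\}^2$ with $n\ge 8$, and let $N=(n+1)^2$. We use forward differences $\partial_1,\partial_2$ wherever all pixels involved lie in $\Omega$. The field $w=(w_1,w_2)$ is defined where $\nabla u$ is. The *entries* of $\nabla^2u$ are the numbers $\partial_j\partial_iu(x)$, and the *stencil* of an entry is the set of pixels it involves.

A *potential* is a concave non-decreasing function $\varphi\colon[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. It is subadditive, and $\varphi(t)/t$ is non-increasing. Write $\Phi(y)=\sum_i\varphi(|y_i|)$. For data $g\colon\Omega\to\mathbb R$, an exponent $q\ge1$ and positive weights, the denoising model of [17] is

$$F(u,w)=\lambda\|u-g\|_q^q+\alpha_1\Phi(\nabla u-w)+\alpha_2\Phi(\nabla w).\tag{1}$$

Put $\rho=\max\{1,\alpha_2/\alpha_1\}$. The weights reported in [17] give $\rho=2$.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $q$. Running times count real arithmetic operations and function evaluations. Each of the $O(\log n)$ scalar thresholds (3) also counts as one operation.

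**Theorem 1.**

*(a) For every potential, a randomized algorithm with expected running time $N^{1+o(1)}$ returns $(u,w)$ with $\mathbb E\,F(u,w)\lesssim\rho\inf F$.*

*(b) For $\varphi(t)=(t+\varepsilon)^p-\varepsilon^p$ with $0<p<1$ and $\varepsilon\ge0$, a deterministic algorithm with running time $O(N\log N)$ returns $(u,w)$ with $F(u,w)\lesssim(\rho/p)\inf F$.*

The proof is completed in Section 4.2. We first eliminate $w$.

**Lemma 1.** *For all $u$ and $w$, we have $F(u,\nabla u)\le4\rho F(u,w)$.*

*Proof.* Write $\nabla^2u=\nabla w+\nabla(\nabla u-w)$. Each entry of $\nabla u-w$ occurs in at most four differences. Subadditivity gives $\Phi(\nabla^2u)\le\Phi(\nabla w)+4\Phi(\nabla u-w)$. □

After absorbing $\alpha_2/\lambda$ into $\varphi$, it therefore suffices to approximate the infimum of

$$J(u)=\|u-g\|_q^q+\Phi(\nabla^2u).\tag{2}$$

We may assume $\varphi(t)=o(t^q)$ as $t\to\infty$. Otherwise, replace $\varphi$ by $\min\{\varphi,J(0)\}$. The resulting energy $\tilde J$ satisfies $\min\{J(u),J(0)\}\le\tilde J(u)\le J(u)$, so we can run the algorithm on $\tilde J$ and return the better of its output and $0$.

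Below, a *plane* is an affine function on $\mathbb R^2$, and distances are in the maximum norm. Adjacency is horizontal or vertical. A labeling *cuts* an adjacent pair if it gives the two points different labels.

### 3.1. Coarse-to-fine thresholding

**Thresholds.** Correcting an error of height $t$ on a square of side $h$ saves about $h^2t^q$ and creates creases that cost about $h\varphi(t/h)$. Accordingly, define

$$\tau(h)=\max\{t\ge0: ht^q\le\varphi(t/h)\},\qquad s(h)=\frac{\tau(h)}h,\qquad c(h)=h\tau(h)^q=\varphi(s(h)).\tag{3}$$

Since $\varphi(t/h)/t^q$ is non-increasing in $t$,

$$ht^q\le\varphi(t/h)\ \text{ for }t\le\tau(h),\qquad \varphi(t/h)\le ht^q\ \text{ for }t\ge\tau(h).\tag{4}$$

Put $\gamma=2^{1/q}$. The definition gives $\tau(h/2)\ge\gamma\tau(h)$. Hence $s(h/2)\ge2s(h)$ and $c(h/2)\ge c(h)$.

**Schedules.** A *schedule* is a sequence $h_1>\dots>h_K=1$ of powers of two, where $h_1$ is the largest power of two not exceeding $n/8$. Write $\tau_k,s_k,c_k$ for the values (3) at $h_k$, and set $\tau_0=c_0=0$.

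Step $k$ is *short* if $k=1$ or $h_k=h_{k-1}/2$, and *long* otherwise. We require $0<c_k\le2c_{k-1}$ for every long step. Let $\kappa\ge1$ satisfy

$$c_1+\dots+c_k\le\kappa c_k\qquad\text{for all }k.\tag{5}$$

**Meshes and samples.** Let $Z_h=\{0,h,\dots,h\lceil n/h\rceil\}^2$ be the set of *nodes* of width $h$. Splitting each mesh square along its diagonal in direction $(1,1)$ gives a triangulation $T_h$. We identify a function on $Z_h$ with its continuous piecewise affine interpolant. The triangulations are nested on their common domains, and $Z_1=\Omega$.

Set $m_1=g$. For $2\le h\le h_1$ and $z\in Z_h$, let $Y_z$ consist of the $h^2$ integer vectors $y$ with $h\le|y_i|<2h$, where $y_i$ is positive if $z_i\le n/2$ and negative otherwise. Define

$$m_h(z)=\operatorname*{median}_{y\in Y_z}\big(2g(z+y)-g(z+2y)\big).$$

All sampled pixels lie in $\Omega$. The expression reproduces planes, and each pixel affects at most two of the $h^2$ values. This gives the following property, which also holds for $h=1$.

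**(M)** If $\ell$ is a plane and $|g-\ell|>t$ at fewer than $h^2/4$ pixels within distance $4h$ of $z$, then $|m_h(z)-\ell(z)|\le3t$.

**The iteration.** Let $u_0$ be the plane that interpolates $m_{h_1}$ at $(0,0)$, $(h_1,0)$ and $(0,h_1)$. In step $k=1,\dots,K$, put $h=h_k$ and give each node $z\in Z_h$ a label $f_z$. A label is either a plane or the symbol *keep*, which stands for the function $u_{k-1}$. With the residual $r_z=|f_z(z)-m_h(z)|$, set

$$u_k(z)=\begin{cases}f_z(z)&\text{if }r_z\le\tau_k,\\ m_h(z)&\text{otherwise.}\end{cases}\tag{6}$$

In the second case we say that $z$ is *reset*. The output is $u_K$.

In a short step every label is *keep*, so (6) is hard thresholding. In a long step the labeling is chosen to approximately minimize the Potts energy

$$G_k(f)=h^2\sum_{z\in Z_h}d_z+h^2\tau_k^q\operatorname{cut}(f),\tag{7}$$

where $\operatorname{cut}(f)$ is the number of cut pairs and

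$$d_z=\begin{cases}\min\{r_z,\tau_k\}^q\,\mathbf 1[r_z>\gamma\tau_{k-1}]&\text{if }f_z\text{ is }\textit{keep},\\ \min\{r_z,\tau_k\}^q+\tau_{k-1}^q&\text{if }f_z\text{ is a plane.}\end{cases}$$

Section 4.1 explains how to do this. Let $G_k$ denote the value of (7) at the chosen labeling. For a short step, let $G_k$ be $h_k^2\tau_k^q$ times the number of reset nodes. In both cases,

$$|u_k(z)-m_{h_k}(z)|\le\min\{r_z,\tau_k\},\tag{8}$$

$$h_k^2\tau_k^q\big(\#\{\text{reset nodes}\}+\operatorname{cut}(f)\big)\le G_k,\qquad h_k^2\tau_{k-1}^q\,\#\{z\in Z_{h_k}:u_k(z)\ne u_{k-1}(z)\}\le G_k.\tag{9}$$

### 3.2. Approximation analysis

The analysis has three parts:

1. Bound $J(u_K)$ by a quantity $S$ defined from the data, plus the cost of the long steps.
2. Show that $S\lesssim\kappa J(v)$ for every image $v$.
3. Show that the long steps admit labelings of total cost $O(\kappa J(v))$.

For $z\in Z_h$, the *window* $W_h(z)$ is the set of pixels within distance $16h$ of $z$. It is a rectangle with side lengths between $8h$ and $32h$. For fixed $h$, each pixel lies in $O(1)$ windows. Define

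$$b_h(z,t)=\min_{\ell\text{ plane}}\#\{x\in W_h(z):|g(x)-\ell(x)|>t\},\qquad B_h(t)=\sum_{z\in Z_h}b_h(z,t).$$

Call $z$ *$t$-good* if $b_h(z,t)<h^2/4$, and *$t$-bad* otherwise. There are at most $4B_h(t)/h^2$ nodes that are $t$-bad. If $z$ is $t$-good with minimizing plane $\ell$, then (M) gives

$$|m_H(z')-\ell(z')|\le3t\quad\text{for }H\in\{h,2h\},\ H\le h_1,\text{ and }z'\in Z_H\text{ within distance }8h\text{ of }z.\tag{10}$$

Fix $\delta=\min\{1/200,(1-1/\gamma)/12\}$ and let $I_k=(\tau_{k-1},\tau_k]$. Put

$$S_k=\int_{I_k}B_{h_k}(\delta t)\,t^{q-1}dt,\qquad S_\infty=\sum_{y:\,|(\nabla^2g)_y|>\tau_K}\varphi(|(\nabla^2g)_y|),\qquad S=S_\infty+\sum_{k=1}^KS_k.\tag{11}$$

Suppose that each node $z$ of some subset of $Z_{h_k}$ is $\delta t_z$-bad, where $\gamma\tau_{k-1}\le t_z\le\tau_k$. Integrating $b_{h_k}(z,\delta t)\ge h_k^2/4$ over $(t_z/\gamma,t_z]$ gives

$$\sum_zh_k^2t_z^q\lesssim S_k.\tag{12}$$

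**Lemma 2.** *Let step $k$ be short. If $t\in I_k$ and $z\in Z_{h_k}$ is $\delta t$-good, then $r_z\le\min\{2t,\tau_k\}$. Consequently $G_k\lesssim S_k$.*

*Proof.* Let $\ell$ be the minimizing plane of $z$. If $k\ge2$, then $z$ is a vertex or an edge midpoint of $T_{h_{k-1}}$. By (8) and (10), $r_z\le\tau_{k-1}+6\delta t\le\min\{2t,\tau_k\}$.

If $k=1$, the window is all of $\Omega$, so $|m_{h_1}-\ell|\le3\delta t$ at every node. On $[0,16h_1]^2$, the barycentric coordinates with respect to the three nodes defining $u_0$ have absolute sum at most $63$. Thus $r_z\le192\delta t\le t$.

If $\tau_k>0$, it follows that every reset node is $\delta\tau_k$-bad, and (12) applies. If $\tau_k=0$, then $G_k=0$. □

**Proposition 1.** *For any choice of labelings in the long steps,*

$$J(u_K)\lesssim S+\sum_{k\text{ long}}G_k.$$

*Proof.* By Lemma 2, it suffices to prove the bound with the sum over all $k$. Write $u=u_K$. By (8), $|u-g|\le\tau_K$ everywhere.

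*Data term.* Fix $t\in I_k$ and put $h=h_k$. Consider a mesh square whose corners are all $\delta t$-good and satisfy $|u_k-m_h|\le2t$. Let $z$ be its lower left corner, with minimizing plane $\ell$. By (10), $|u_k-\ell|\le(2+3\delta)t$ on the square. Thus $|u_k-g|\le3t$ at all but $b_h(z,\delta t)$ of its pixels. It follows that

$$\#\{|u-g|>3t\}\lesssim B_h(\delta t)+h^2\#\{z\in Z_h:|u_k(z)-m_h(z)|>2t\}+\sum_{j>k}\#\{x\in\Omega:u_j(x)\ne u_{j-1}(x)\}.$$

Multiply by $t^{q-1}$, integrate over $I_k$ and sum over $k$. The left side becomes a constant multiple of $\|u-g\|_q^q$. The three terms on the right contribute as follows.

- The first gives $\sum_kS_k$.
- In a short step, the second is at most $4B_h(\delta t)$ by Lemma 2. In a long step, each node counted has $r_z>2\tau_{k-1}\ge\gamma\tau_{k-1}$. Hence $|u_k(z)-m_h(z)|^q\le d_z$ by (8), and the integral is $O(G_k)$.
- In the third, step $j$ occurs only for $t\le\tau_{j-1}$. A changed node affects $O(h_j^2)$ pixels, so step $j$ contributes $O(G_j)$ by (9).

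*Regularizer.* For an interior edge $e$ of $T_1$, let $[u]_e$ be the Euclidean norm of the jump of the gradient across $e$. On a diagonal edge it equals $\sqrt2|\partial_1\partial_2u|$. On the vertical edge starting at $x$ it equals $|\partial_1\partial_1u(x-(1,0))+\partial_1\partial_2u(x)|$, and horizontal edges are symmetric. Hence $\Phi(\nabla^2u)\lesssim\sum_e\varphi([u]_e)$.

Let $\zeta=[u]_e>0$, and let $i$ be the last step that changes the jump on $e$. Then $e$ lies on an edge of $T_{h_i}$. Among the four vertices of the two adjacent triangles there is a reset node or a cut pair. Otherwise the jump would be unchanged, if the common label is *keep*, or zero, if it is a plane. So the number of edges with this value of $i$ is $O(h_i)$ times the number of resets and cuts in step $i$. By (9), those with $\zeta\le25s_i$ cost $O(G_i)$ in total.

For each remaining edge, let $k\ge i$ be the largest index with $\zeta>25s_k$. Then $\zeta=[u_k]_e$. We use an elementary estimate: if $u_k$ is within $t$ of a plane at the vertices of two adjacent triangles of $T_{h_k}$, then its gradient jumps by at most $6t/h_k$ between them. There are three cases.

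*Case 1: $k=K$.* Some entry of $\nabla^2u$ next to $e$ has absolute value at least $\zeta/2$. The same entry of $\nabla^2g$ has absolute value at least $\zeta/2-4\tau_K\ge\zeta/4>\tau_K$. These edges cost $O(S_\infty)$.

*Case 2: step $k+1$ is long.* Here $\varphi(\zeta)\le25c_{k+1}\le50h_k\tau_k^q$. Charge $e$ to an endpoint $z$ of the edge of $T_{h_k}$ containing it. If $z$ were $\delta\tau_k$-good, then (8) and (10) would give $\zeta\le12s_k$. So $z$ is $\delta\tau_k$-bad. Each node is charged by $O(h_k)$ edges, and (12) bounds the cost by $O(S_k)$.

*Case 3: step $k+1$ is short.* Put $h=h_{k+1}$ and $t=\min\{4\zeta h/25,\tau_{k+1}\}$. Then $\gamma\tau_k\le t\le\tau_{k+1}$ and $\zeta\le25t/h$. By (4),

$$\varphi(\zeta)\le50\,\varphi\big(t/(2h)\big)\le100\,ht^q.$$

Charge $e$ to an endpoint $z$ of the edge of $T_h$ containing it. If $z\in Z_h$ were $\delta t$-good, then $u_k$ would be within $\tau_k+3\delta t\le2t$ of a plane at the four relevant vertices of $T_{2h}$. This would give $\zeta\le6t/h\le24\zeta/25$, a contradiction. Each node is charged by $O(h)$ edges. Applying (12) with the largest $t$ charged to each node bounds the cost by $O(S_{k+1})$. □

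For the lower bound, fix an arbitrary image $v$. Write $\eta=|g-v|$, and let $\Delta_y$ be the absolute values of the entries of $\nabla^2v$. For a rectangle $W$ and $s>0$, put

$$\nu(W,s)=\sum_{y\text{ with stencil in }W}\min\{\Delta_y/s,1\}.$$

**Lemma 3.** *Let $W=W_h(z)$, $t>0$ and $\nu=\nu(W,t/h)$. One can choose planes $\ell_W$ and $\ell_x$ for $x\in W$, and mark $O(\nu)$ rows and columns of $W$, such that:*

*(i) $|v(x)-\ell_x(x)|\le t$ for all $x\in W$;*

*(ii) $\ell_x=\ell_W$ unless both the row and the column of $x$ are marked;*

*(iii) the labeling $x\mapsto\ell_x$ cuts $O(\nu)$ pairs.*

*Proof.* Let $Dv$ be the forward difference gradient on $W$, with a backward difference wherever the forward one would leave $W$. Put $s=t/(400h)$. Round $Dv(x)$ to the nearest point $a(x)$ of a uniformly shifted copy of $s\mathbb Z^2$. Two numbers at distance $d$ are rounded differently with probability at most $\min\{d/s,1\}$. Hence, for some shift, $a$ cuts $O(\nu)$ pairs.

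Mark each row and column that contains a cut pair. If all rows or all columns are marked, then $\nu\gtrsim h$, and we mark everything. Let $U$ be the union of the unmarked rows and columns. Any two points of $U$ are joined by at most three segments of such rows and columns, of total length at most $96h$. In particular, $a$ is constant on $U$.

The function $\xi(x)=v(x)-a(x)\cdot x$ changes by at most $s$ across a pair not cut by $a$. Thus $|\xi-\xi_0|<t/4$ on $U$ for some $\xi_0$. Round $\xi(x)$ to the nearest point $\tilde\xi(x)$ of $\xi_0+\theta+t\mathbb Z$, with $\theta$ uniform in $(-t/4,t/4)$. Then $\tilde\xi$ is constant on $U$. There are $O(h\nu)$ pairs with an endpoint outside $U$. Each of them that is not cut by $a$ is cut by $\tilde\xi$ with probability at most $2s/t\le1/h$. So some $\theta$ adds only $O(\nu)$ cuts.

Set $\ell_x(x')=a(x)\cdot x'+\tilde\xi(x)$. Let $\ell_W$ be the common plane on $U$, or any plane if $U$ is empty. □

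**Proposition 2.** *For every image $v$, we have $S\lesssim\kappa J(v)$.*

*Proof.* Let $X=|(\nabla^2g)_y|>\tau_K$. Either $X\le2\Delta_y$, or $X\le8\eta(x)$ for some pixel $x$ of the stencil. In the second case, (4) gives $\varphi(X)\le X^q\lesssim\eta(x)^q$. Hence $S_\infty\lesssim J(v)$.

For $t\in I_k$, write $h=h(t)=h_k$ and $\sigma=\sigma(t)=t/h(t)$. Then $h$ is non-increasing, $\sigma$ is increasing, and $ht^q\le\varphi(\sigma)$. All integrals below are over subsets of $(0,\tau_K]$. Lemma 3 with tolerance $\delta t/2$ gives

$$b_h(z,\delta t)\lesssim\min\{\nu(W_h(z),\sigma),h\}^2+\#\{x\in W_h(z):\eta(x)>\delta t/2\}.$$

The last term contributes $O(\|\eta\|_q^q)$ to $S$. Split $\nu=\nu'+\nu''$ according to whether $\Delta_y\ge\sigma$ or $\Delta_y<\sigma$. Then $\min\{\nu,h\}^2\le2h\nu'+2\min\{\nu'',h\}^2$.

*Large entries.* Through $h\nu'$, entry $y$ contributes at most a constant times $\int_{\sigma(t)\le\Delta_y}h(t)t^{q-1}dt$. If $T\in I_k$ and $\sigma(T)\le\Delta_y$, then $c_{k-1}\le\varphi(\sigma(T))$. By (5),

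$$\int_0^Th(t)t^{q-1}dt\le\sum_{j<k}c_j+h_kT^q\le(\kappa+1)\varphi(\Delta_y).$$

*Small entries.* Partition the pixels into dyadic $h\times h$ blocks $Q$, and assign each entry to the block containing the lower left pixel of its stencil. Let $M(Q,t)$ be the sum of those $\Delta_y<\sigma(t)$ assigned to $Q$. Each window meets $O(1)$ blocks, and each block meets $O(1)$ windows. Since $h^2t^q\le h\varphi(\sigma)$, it suffices to prove

$$\int h\,\psi(\sigma)\sum_Q\min\Big\{\frac{M(Q,t)}t,1\Big\}^2\,\frac{dt}t\le3\sum_y\psi(\Delta_y)\tag{13}$$

for $\psi=\varphi$. We keep $h(\cdot)$ fixed and prove (13) for every potential $\psi$. Both sides are linear in $\psi$. By piecewise linear interpolation, every potential is an increasing limit of non-negative combinations of functions $\min\{\cdot,a\}$. So we may assume $\psi=\min\{\cdot,a\}$ with $a>0$.

On the range $\sigma>a$, bound the square by $M(Q,t)/t$. For every $T$ we have $\int_{t\ge T}h(t)t^{-2}dt\le1/\sigma(T)$. This range therefore contributes at most

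$$a\sum_y\Delta_y\int_{\sigma(t)>\max\{a,\Delta_y\}}\frac{h(t)}{t^2}\,dt\le\sum_y\frac{a\Delta_y}{\max\{a,\Delta_y\}}=\sum_y\psi(\Delta_y).$$

On the range $\sigma\le a$, we have $h\psi(\sigma)=t$ and $M(Q,t)\le\mu(Q):=\sum_{y\in Q}\psi(\Delta_y)$. Let $\mu_y(t)$ be the value of $\mu$ on the block of $y$. Since $t\min\{\mu/t,1\}^2=\mu\min\{\mu/t,t/\mu\}$, this range contributes at most

$$\sum_{y:\,\Delta_y>0}\psi(\Delta_y)\int\min\Big\{\frac{\mu_y(t)}t,\frac t{\mu_y(t)}\Big\}\frac{dt}t.$$

The blocks shrink as $t$ grows, so $\mu_y$ is non-increasing. Hence there is $t_0>0$ with $\mu_y(t)\ge t_0$ for $t<t_0$ and $\mu_y(t)\le t_0$ for $t>t_0$. The last integral is at most $\int_0^\infty\min\{t/t_0,t_0/t\}\,dt/t=2$. This proves (13). □

The next two proofs use the following observation.

**(R)** Suppose a labeling of a rectangular grid cuts $r$ pairs, where $r$ is smaller than the number of rows and the number of columns. Then one label occupies all but at most $r^2$ points.

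Indeed, the label is constant on the union of the rows and columns that contain no cut pair.

**Proposition 3.** *For each long step $k$, whatever labelings were chosen earlier, there is a labeling $f$ with*

$$G_k(f)\lesssim\Gamma_k:=c_{k-1}\,\nu(\Omega,s_{k-1})+\sum_{x:\,\eta(x)>\delta\tau_{k-1}}\min\{\eta(x),\tau_k\}^q.$$

*Moreover, $\sum_{k\text{ long}}\Gamma_k\lesssim\kappa J(v)$.*

*Proof.* Write $H=h_{k-1}$, $h=h_k$ and $\tau=\tau_{k-1}$. Then $H\ge4h$ and $\tau>0$.

*The labeling.* Partition $Z_h$ into the cells $Z_h\cap(\bar z+[0,H)^2)$ with $\bar z\in Z_H$. For one cell, apply Lemma 3 on $W=W_H(\bar z)$ with tolerance $\delta\tau$, and put

$$P=\nu(W,s_{k-1})+H^{-1}\#\{x\in W:\eta(x)>\delta\tau\}.$$

Every node $z$ of the cell has $W_h(z)\subset W$. Call $z$ *regular* if $x\mapsto\ell_x$ cuts fewer than $h/4$ pairs in $W_h(z)$. The cell has $O(P/h)$ irregular nodes, and we give them arbitrary planes. For a regular node, (R) gives a plane $\pi_z$ such that $\ell_x\ne\pi_z$ at fewer than $h^2/16$ pixels of $W_h(z)$. Label $z$ with $\pi_z$. Adjacent regular nodes of the cell get the same plane, because their windows share more than $h^2$ pixels.

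Call the cell *calm* if $|g-\ell_W|>2\delta\tau$ at fewer than $H^2/4$ pixels of $W$. By Lemma 3 there are $O(HP)$ such pixels, so a cell that is not calm has $H\lesssim P$. In a calm cell, (M) and (8) give

$$|u_{k-1}-\ell_W|\le(1+6\delta)\tau\quad\text{at all its nodes}.\tag{14}$$

In every calm cell, relabel the regular nodes with $\pi_z=\ell_W$ as *keep*.

*Cuts and planes.* Each row or column of a cell contains $O(P/h)$ nodes labeled by planes. This is immediate if $H\lesssim P$. In a calm cell, such a node is irregular or has $\pi_z\ne\ell_W$. In the latter case, Lemma 3(ii) shows that its window meets $\gtrsim h$ marked rows and $\gtrsim h$ marked columns. There are only $O(P)$ marked rows and columns, which proves the claim.

A cut pair inside a cell contains an irregular node. A cut pair between cells contains a plane-labeled node in a boundary row or column of its cell. Thus each cell accounts for $O(P/h)$ cuts. These cuts, together with the terms $h^2d_z$ of the irregular nodes, cost $O(h\tau_k^qP)=O(c_{k-1}P)$. The cell also has $O(HP/h^2)$ plane-labeled nodes, and paying $O(h^2\tau^q)$ for each of them costs $O(c_{k-1}P)$. The sum of $c_{k-1}P$ over all cells is $O(\Gamma_k)$, since $c_{k-1}/H=\tau^q$.

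*Residuals.* For a regular node $z$, let $\eta_z\ge0$ be the least number such that $\eta>\eta_z$ at no more than $h^2/8$ pixels of $W_h(z)$. By (M), $|m_h(z)-\pi_z(z)|\le3(\delta\tau+\eta_z)$. With (14), either kind of label satisfies

$$r_z\le(1+9\delta)\tau+3\eta_z.$$

If $\eta_z\le\delta\tau$, then $r_z\le\gamma\tau$. So $d_z=0$ for *keep*, and $d_z=O(\tau^q)$ for a plane, which is already paid for. If $\eta_z>\delta\tau$, then $d_z\lesssim\min\{\eta_z,\tau_k\}^q$, and more than $h^2/8$ pixels of $W_h(z)$ have $\eta\ge\eta_z$. These nodes cost at most a constant times the second term of $\Gamma_k$. Hence $G_k(f)\lesssim\Gamma_k$.

*Summation.* Fix a pixel $x$. Among the steps with $\delta\tau_{k-1}<\eta(x)$, all but the last have $\tau_k<\eta(x)/\delta$. Since $\tau_k^q$ at least doubles in each step, $x$ contributes $O(\eta(x)^q)$ to $\sum\Gamma_k$.

Now fix an entry $y$. By (5), the long steps with $s_{k-1}\le\Delta_y$ contribute at most $\kappa\varphi(\Delta_y)$. Every other long step contributes $\Delta_y\varphi(s_{k-1})/s_{k-1}$. The quotient $\varphi(s)/s$ is non-increasing, and it at least halves across a long step, because $s_k\ge4s_{k-1}$ and $c_k\le2c_{k-1}$. These contributions therefore sum to at most $2\varphi(\Delta_y)$. □

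## 4. Computer vision applications

We use two schedules. The *full schedule* contains every power of two from $h_1$ to $1$, so it has no long steps. If $\varphi$ is a multiple of $(t+\varepsilon)^p-\varepsilon^p$, then $\varphi(t)/t^p$ is non-decreasing. Hence $c_k\ge2^pc_{k-1}$, and (5) holds with $\kappa=(1-2^{-p})^{-1}\le2/p$.

For a slowly growing potential, many widths have nearly the same value of $c$. The *sparse schedule* keeps all widths with $c(h)=0$, and only the largest and the smallest width from each class $\{h:2^i\le c(h)<2^{i+1}\}$. Every long step stays within one class, so $c_k\le2c_{k-1}$. A geometric sum shows that (5) holds with $\kappa=8$ for every potential.

### 4.1. Algorithmic realization

With linear-time median selection, the samples and the update (6) take $O(N)$ operations per step. It remains to minimize (7), which has infinitely many labels. We use two known results.

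- An *expansion move* for a label $\alpha$ switches the best possible subset of a given node set $A$ to $\alpha$. For a Potts energy on a grid, it reduces to a minimum cut in a graph with $O(|A|)$ edges [1].
- A minimum cut in a graph with $m$ edges and integer capacities at most $U$ can be computed in time $m^{1+o(1)}\log U$ [2, Theorem 1.1].

**Proposition 4.** *In a long step, one can compute in expected time $N^{1+o(1)}$ a random labeling $f$ such that $\mathbb E\,G_k(f)\lesssim G_k(f^*)$ for every labeling $f^*$.*

*Proof.* Write $G=G_k$ and $h=h_k$, and measure $G$ in units of $h^2\tau_{k-1}^q$. Since $\tau_k^q/\tau_{k-1}^q\le2h_{k-1}/h$, every non-zero term lies between $1$ and $O(n/h)$. Round all terms up to integers, which loses at most a factor two.

Let $f^0$ be the labeling that is *keep* everywhere. Every other labeling costs at least $1$, so

$$G(f^0)\lesssim(n/h)^3G(f^*).\tag{15}$$

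If $n/h$ is bounded by a constant, return $f^0$.

*Candidate labels.* Starting from the root $Z_h$, recursively halve both sides as evenly as possible, down to single nodes. The resulting *boxes* have aspect ratio at most two. Each has at least $1/9$ of the nodes of its parent, and each node lies in $O(\log N)$ boxes.

In every box $Q$, draw $C\log N$ independent uniform triples of nodes, where $C$ is a large constant. Each non-collinear triple gives a candidate: the plane interpolating $m_h$ on the triple, allowed only on $Q$. For each node $z$, add the constant plane $m_h(z)$, allowed only at $z$. Finally add *keep*, allowed everywhere. We treat different candidates as different labels, which can only increase $G$. The allowed sets have total size $O(N\log^2N)$.

We claim that, with probability at least $1-N^{-2}$, some labeling $f^\circ$ by candidates has $G(f^\circ)\lesssim G(f^*)$. Leave the *keep* labels of $f^*$ unchanged. For a plane $\ell$ used by $f^*$, let $V$ be the set of nodes carrying it. The maximal boxes $Q$ with $|V\cap Q|\ge|Q|/18$ are disjoint and cover $V$.

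Unless such a box is the root, maximality gives $|V\cap Q|<|Q|/2$. By (R), it then contains $\gtrsim|Q|^{1/2}$ pairs with exactly one endpoint in $V$. So splitting all the sets $V$ into the pieces $V\cap Q$ adds $O(\operatorname{cut}(f^*))$ cuts. If $|Q|$ is below a large constant, give each node of the piece its own constant plane. This does not increase $d_z$, and again adds $O(\operatorname{cut}(f^*))$ cuts in total.

For a larger box, let $\bar r^q$ be twice the mean of $\min\{|\ell-m_h|,\tau_k\}^q$ over $V\cap Q$. At least $|Q|/36$ nodes of the piece have $\min\{|\ell-m_h|,\tau_k\}\le\bar r$. Only $O(\vartheta|Q|+|Q|^{1/2})$ nodes of $Q$ lie within distance $\vartheta\operatorname{diam}Q$ of a given point or line. Choose $\vartheta$ to be a small constant. Then, with probability bounded below, a random triple consists of three such nodes and spans a triangle of area $\gtrsim(\operatorname{diam}Q)^2$.

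Label the piece with the candidate $\ell'$ of such a triple. If $\bar r<\tau_k$, then $|\ell'-\ell|\le\bar r$ on the triple, so $|\ell'-\ell|\lesssim\bar r$ on $Q$. If $\bar r\ge\tau_k$, every truncated residual is at most $\bar r$. In both cases, the sum of $d_z$ over the piece grows by at most a constant factor. There are at most $N$ pieces, so a union bound proves the claim.

*Expansion moves.* We follow the standard local search analysis [1, 10]. Let $\Lambda$ be the number of candidates. Starting from $f^0$, perform $\lceil2\Lambda\ln N\rceil$ expansion moves, each for a uniformly random candidate on its allowed set.

For the current labeling $f$, let $f^\alpha$ be obtained by assigning $\alpha$ to all nodes where $f^\circ=\alpha$. Then

$$\sum_\alpha\big(G(f^\alpha)-G(f)\big)\le2G(f^\circ)-G(f).$$

Indeed, each node receives its $f^\circ$-label in exactly one term. A pair not cut by $f^\circ$ is affected by one term, in which it becomes uncut. A pair cut by $f^\circ$ is affected by two terms, and neither increases its cost if $f$ already cuts it.

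Thus one random move leaves an expected value of $G-2G(f^\circ)$ that is at most $1-1/\Lambda$ times the previous value. The final expected energy is at most $2G(f^\circ)+N^{-2}G(f^0)$. If the claim about the candidates fails, the final energy is still at most $G(f^0)$. Now (15) gives the stated bound.

The graphs have expected total size $O(N\log^3N)$ and polynomially bounded capacities, which gives the running time. □

### 4.2. Image denoising

*Proof of Theorem 1.* For (a), use the sparse schedule. The numbers $\Gamma_k$ do not depend on the random choices. So Propositions 3 and 4, applied conditionally on the earlier steps, give $\mathbb E\,G_k\lesssim\Gamma_k$ for every long step. Propositions 1–3 then give, for every image $v$,

$$\mathbb E\,J(u_K)\lesssim S+\sum_{k\text{ long}}\Gamma_k\lesssim J(v).$$

For (b), use the full schedule. Propositions 1 and 2 give $J(u_K)\lesssim S\lesssim J(v)/p$.

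In both cases there are $O(\log N)$ steps. Return $(u_K,\nabla u_K)$ and apply Lemma 1. □

The proof of (b) also describes the minimal energy through the local plane fits in (11).

**Corollary 1.** *For the potentials of Theorem 1(b) and the full schedule, $pS\lesssim\inf J\lesssim S$.*

We now return to reweighting. The two potentials of [17] are, up to an additive constant, $(t+\varepsilon)^p-\varepsilon^p$ with $\varepsilon>0$ and $\log(1+\beta t)$. An IRL1 step replaces each term $\varphi(|y_i|)$ in (1) by $|y_i|$ times the slope of $\varphi$ at the current value of $|y_i|$, and minimizes the resulting convex energy.

**Proposition 5.** *Let $\varphi$ be one of these two potentials.*

*(a) Started from the output of Theorem 1, IRL1 has accumulation points. Each of them is stationary and has energy no larger than that output.*

*(b) Let $q=1$ and $\lambda<\frac12\min\{1,\varphi'(0)\}\min\{\alpha_1,\alpha_2\}$. Started from zero or from the minimizer of convex TGV, IRL1 can remain at an energy that exceeds $\inf F$ by an arbitrarily large factor.*

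*Proof.* Part (a) follows from [17, Propositions 1–3 and Corollary 2]. For (1) with these potentials, they state that the energy of the iterates is non-increasing, that the iterates are bounded, and that all accumulation points are stationary.

For (b), let $g$ equal $A>0$ at an interior pixel $x_0$ and vanish elsewhere. The horizontal second difference at $x_0$ gives

$$2|u(x_0)|\le\sum_{x\ne x_0}|u(x)|+\|\nabla^2u\|_1.$$

Consider the convex problem in which all weights equal $\omega\in\{1,\varphi'(0)\}$. By the proof of Lemma 1, its energy is at least

$$\lambda A+\frac\lambda2\sum_{x\ne x_0}|u(x)|+\Big(\frac\omega4\min\{\alpha_1,\alpha_2\}-\frac\lambda2\Big)\|\nabla^2u\|_1.$$

Hence its unique minimizer is $(0,0)$. Taking $\omega=1$ shows that this is the convex TGV solution, and taking $\omega=\varphi'(0)$ shows that IRL1 never leaves it. But $F(0,0)=\lambda A$, whereas $F(g,\nabla g)\lesssim\alpha_2\varphi(A)=o(A)$ as $A\to\infty$. □

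### 4.3. Depth map fusion

The fusion model of [17] replaces the data term in (1) by $\lambda D(u)$, where $D(u)=\sum_{i=1}^L\|u-g_i\|_1$ for depth maps $g_1,\dots,g_L$.

**Corollary 2.** *Theorem 1 holds for depth map fusion, with constants independent of $L$ and with $O(LN)$ additional operations.*

*Proof.* Let $g$ be the pixelwise median of the $g_i$. It minimizes $D$, and the triangle inequality gives $L\|u-g\|_1\le D(u)+D(g)$. Therefore

$$D(u)\le D(g)+L\|u-g\|_1\le3D(u).$$

Apply Theorem 1 to $g$ with $q=1$ and data weight $\lambda L$. The approximation factor grows by at most a factor three. □

## 5. Conclusion

Non-convex TGV denoising and depth map fusion can be solved to within a constant factor of the global minimum in almost linear time, uniformly over all concave potentials. For $\ell_p$ potentials, medians and hard thresholding are enough. In both cases the output is a starting point from which iterated reweighting has a global guarantee.

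The constants in our proofs are large and have not been optimized, and we make no claim about practical performance. The results do not cover the data terms of deconvolution and optical flow. We also leave open whether the dependence on $\alpha_2/\alpha_1$ can be removed, and whether the factor can be brought arbitrarily close to one uniformly in the parameters.

## References

[1] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(11), 2001.

[2] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Symposium on Foundations of Computer Science*, 2023. arXiv:2309.16629.

[3] K. Bredies, K. Kunisch, and T. Pock. Total generalized variation. *SIAM Journal on Imaging Sciences*, 3(3), 2010.

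[4] E. J. Candès, M. B. Wakin, and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 14, 2008.

[5] A. Chambolle, R. A. DeVore, N.-Y. Lee, and B. J. Lucier. Nonlinear wavelet image processing: variational problems, compression, and noise removal through wavelet shrinkage. *IEEE Transactions on Image Processing*, 7(3), 1998.

[6] A. Cohen, R. DeVore, P. Petrushev, and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *American Journal of Mathematics*, 121(3), 1999.

[7] D. L. Donoho and T. P.-Y. Yu. Nonlinear pyramid transforms based on median-interpolation. *SIAM Journal on Mathematical Analysis*, 31(5), 2000.

[8] A. Fix, C. Wang, and R. Zabih. A primal-dual algorithm for higher-order multilabel Markov random fields. In *Conference on Computer Vision and Pattern Recognition*, 2014.

[9] M. Friedrich. A piecewise Korn inequality in SBD and applications to embedding and density results. *SIAM Journal on Mathematical Analysis*, 50, 2018. arXiv:1604.08416.

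[10] A. Gupta and É. Tardos. A constant factor approximation algorithm for a class of classification problems. In *Symposium on Theory of Computing*, 2000.

[11] A. Harten. Multiresolution representation of data: a general framework. *SIAM Journal on Numerical Analysis*, 33(3), 1996.

[12] M. Hintermüller and T. Wu. Nonconvex $TV^q$-models in image restoration: analysis and a trust-region regularization-based superlinearly convergent solver. *SIAM Journal on Imaging Sciences*, 6(3), 2013.

[13] S. Kislyakov and N. Kruglyak. *Extremal Problems in Interpolation Theory, Whitney–Besicovitch Coverings, and Singular Integrals*. Birkhäuser, 2013.

[14] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.

[15] J. Lellmann, F. Lenzen, and C. Schnörr. Optimality bounds for a variational relaxation of the image partitioning problem. arXiv:1112.0974, 2011.

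[16] P. Merino, D. Riera, and D. Villacís. DC optimization for quasinormed total variation image reconstruction. arXiv:2611.36587, 2026.

[17] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock. An iterated $\ell_1$ algorithm for non-smooth non-convex optimization in computer vision. In *Conference on Computer Vision and Pattern Recognition*, 2013.

[18] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock. On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision. *SIAM Journal on Imaging Sciences*, 8(1), 2015.

[19] O. Woodford, P. Torr, I. Reid, and A. Fitzgibbon. Global stereo reconstruction under second-order smoothness priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 31(12), 2009.
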